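\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}

\begin{document}
\title{A Short Proof of Strong Duality and Global Convergence for the Cost-Constrained LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost-constrained LQR is a benchmark for constrained reinforcement learning in continuous spaces. Zhao and You established strong duality for this non-convex problem and convergence of a policy gradient primal-dual method, using the implicit function theorem, an auxiliary program and Riccati perturbation theory. This paper derives both results from one inequality, which follows from orthogonality and the Cauchy--Schwarz inequality. The proof needs no Riccati equation, semidefinite lifting or convex duality theorem. It also improves the dual regret after $k$ iterations with primal error $\epsilon$ from $\mathcal{O}(1/\sqrt{k}+\sqrt{\epsilon})$ to $\mathcal{O}(1/k+\epsilon^2)$. One supplementary clause of the original duality theorem, which locates an optimal multiplier by minimizing a linear function, is false. We give a counterexample and a correct replacement.
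\end{abstract}

\section{Introduction}
A learned controller often has to respect budgets on energy, risk or tracking error. Constrained Markov decision processes model such requirements, and primal-dual methods for them rest on strong duality, which is known for finite models~\cite{altman} and for bounded costs~\cite{paternain}. The linear quadratic regulator (LQR) falls in neither class. Since policy gradient (PG) methods solve its unconstrained version despite non-convexity~\cite{fazel}, it is a natural test case for the constrained theory.

After the single-constraint analysis in \cite{zyb}, Zhao and You~\cite{zy} studied the LQR with several cost constraints. Their two theorems state that there is no duality gap under Slater's condition and that a PG primal-dual method converges globally. For the first, they apply the implicit function theorem to the Riccati and Lyapunov equations, and then seek complementary slackness through an auxiliary non-convex program. For the second, they obtain smoothness of the dual function from a long chain of estimates based on Riccati perturbation theory~\cite{sun}. The related sensitivity bounds for the multi-objective LQR in \cite{jss} also go through Riccati perturbation.

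Strong duality can alternatively be reached through convexity, either in the control signal, as for integral quadratic constraints~\cite{limzhou,lltm}, or after a semidefinite change of variables~\cite{lee}. One then invokes a convex duality theorem and converts the solution back into a feedback law. That route is short once the duality theorem is granted, but it leaves the smoothness of the dual function to a separate argument.

In this paper, one estimate does the work of both the duality theorem and the perturbation theory. It says that the gain that is optimal for a multiplier $\lambda$ loses only $\mathcal{O}(\|\nu-\lambda\|^2)$ at another multiplier $\nu$ (Lemma~\ref{lem:key}). The reason is that the difference of the two optimal trajectories is orthogonal to each of them, in the respective inner product. At a dual maximizer the estimate gives feasibility and complementary slackness, and elsewhere it gives smoothness with an explicit constant. We thereby recover strong duality with attainment, and the convergence theorem of \cite{zy} with a better rate. The only assertion of the two theorems that we do not recover is that the auxiliary program returns an optimal multiplier, and this we disprove.

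The ingredients have precedents. Describing a controller by its closed-loop response is standard, e.g., in system level synthesis~\cite{sls}. Subtracting two orthogonality relations is the device behind Strang's first lemma for finite elements~\cite{ciarlet}. That a differentiable dual function closes the gap is a classical principle~\cite{bertsekas}, as is bounding multipliers by a Slater point~\cite{nedic}. Our regret analysis adapts the inexact-oracle argument of \cite{dgn,nn}. In particular, \cite{nn} proves dual smoothness and an $\mathcal{O}(1/k)$ rate for strongly convex programs on compact finite-dimensional domains, a setting that does not include the present problem. Our contribution is the direct estimate for the LQR and the resulting proof, which invokes none of these works.

Section II states the problem. Section III recalls the primal-dual method and proves strong duality, and Section IV proves convergence. Section V gives the counterexample, and Section VI concludes.

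\textbf{Notations.} The symbols $\|\cdot\|$, $\underline{\sigma}(\cdot)$ and $\rho(\cdot)$ stand for the $2$-norm, the least singular value and the spectral radius. The $i$-th unit vector is $e_i$, and $\Pi_\Omega$ is the Euclidean projection onto $\Omega$. Vectors are ordered entrywise, and symmetric matrices by definiteness.

\section{Problem formulation}
As in \cite{zy}, the system is
\begin{equation}\label{equ:sys}
x_{t+1}=Ax_t+Bu_t,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$, a controllable pair $(A,B)$, and $\mathbb{E}[x_0x_0^{\top}]=I_n$. The feedback $u_t=-Kx_t$ incurs the costs
$$
J_i(K)=\mathbb{E}\sum_{t=0}^{\infty}(x_t^{\top}Q_ix_t+u_t^{\top}R_iu_t),\quad i=0,\dots,N.
$$
\begin{assum}\label{assum}
$Q_0,R_0>0$, and $Q_i,R_i\geq0$ for $i\geq1$.
\end{assum}

Hence we can fix $\beta_i>0$ with $Q_i\leq\beta_iQ_0$ and $R_i\leq\beta_iR_0$. Let $\beta=(\beta_1^2+\dots+\beta_N^2)^{1/2}$.

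The cost $J_0$ is finite exactly on the nonempty open set $\mathcal{S}=\{K\mid\rho(A-BK)<1\}$. Given budgets $c=[c_1,\dots,c_N]^{\top}$, define $g(K)\in\mathbb{R}^N$ by $g_i(K)=J_i(K)-c_i$. The cost-constrained LQR is the non-convex problem
\begin{equation}\label{prob:primal}
\min_{K\in\mathcal{S}}~J_0(K),\quad\text{s.t.}~~g(K)\leq0.
\end{equation}
\emph{Slater's condition} asks that $g(\widetilde K)<0$ for some $\widetilde K\in\mathcal{S}$.

\section{The primal-dual method and strong duality for the cost-constrained LQR}
This section first recalls the method of \cite{zy}. It then proves the key estimate and deduces strong duality.

\subsection{The PG primal-dual method for \eqref{prob:primal}}
For $\lambda\in\mathbb{R}^N_+$, the Lagrangian and the dual function are
$$
\mathcal{L}(K,\lambda)=J_0(K)+\lambda^{\top}g(K),\quad D(\lambda)=\inf_{K\in\mathcal{S}}\mathcal{L}(K,\lambda),
$$
and the dual problem is
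\begin{equation}\label{prob:dual}
D^*=\sup_{\lambda\geq0}D(\lambda).
\end{equation}
We show below that $\mathcal{L}(\cdot,\lambda)$ has a unique minimizer $K_\lambda^*$. Starting from $\lambda^0$ in a set $\Omega\subset\mathbb{R}^N_+$, the method generates gains and multipliers with
\begin{subequations}\label{equ:method}
\begin{align}
&\|K^k-K_{\lambda^k}^*\|\leq\epsilon,\label{equ:inner}\\
&\lambda^{k+1}=\Pi_\Omega(\lambda^k+\eta d^k),\quad d^k=g(K^k).\label{equ:outer}
\end{align}
\end{subequations}
The gain $K^k$ is computed by PG descent on $\mathcal{L}(\cdot,\lambda^k)$~\cite{fazel}. As in \cite[Theorem 2]{zy}, its accuracy \eqref{equ:inner} is the hypothesis of the analysis.

\subsection{Strong duality between \eqref{prob:primal} and \eqref{prob:dual}}
For square-summable sequences $w=(X_t,U_t)_{t\geq0}$ and $w'=(X_t',U_t')_{t\geq0}$ in $\mathbb{R}^{n\times n}\times\mathbb{R}^{m\times n}$, let
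$$
q_i(w,w')=\sum_{t=0}^{\infty}\text{Tr}(X_t^{\top}Q_iX_t'+U_t^{\top}R_iU_t').
$$
Put $q_\lambda=q_0+\sum_{i=1}^N\lambda_iq_i$, and abbreviate $q(w,w)$ to $q(w)$ for each of these forms. They are positive semidefinite and $q_i(w)\leq\beta_iq_0(w)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{equ:cs}
|q_i(w,w')|\leq\beta_i\sqrt{q_0(w)\,q_0(w')},\quad i\geq1.
\end{equation}
The \emph{response} of a gain $K\in\mathcal{S}$ is
$$
w(K)=\big((A-BK)^t,\,-K(A-BK)^t\big)_{t\geq0},
$$
and it satisfies $J_i(K)=q_i(w(K))$.

The first lemma is the textbook fact that an unconstrained LQR is solved by a static gain, written as a normal equation. Appendix~\ref{app:1} gives a short proof by projection.

\begin{lemma}\label{lem:orth}
For each $\lambda\geq0$, there is a gain $K_\lambda^*\in\mathcal{S}$ whose response $w_\lambda=w(K_\lambda^*)$ satisfies
$$
q_\lambda(w_\lambda,\,w(K)-w_\lambda)=0,\quad\forall K\in\mathcal{S}.
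$$
\end{lemma}

By Pythagoras' theorem,
\begin{equation}\label{equ:pyth}
\begin{aligned}
\mathcal{L}(K,\lambda)-\mathcal{L}(K_\lambda^*,\lambda)&=q_\lambda(w(K)-w_\lambda)\\
&\geq\underline{\sigma}(R_0)\|K-K_\lambda^*\|^2,
\end{aligned}
\end{equation}
where the inequality keeps only the term $t=0$. Thus $K_\lambda^*$ is the unique minimizer of $\mathcal{L}(\cdot,\lambda)$. Since $\mathcal{L}$ is affine in the multiplier, we also have
\begin{equation}\label{equ:affine}
\mathcal{L}(K_\lambda^*,\nu)=D(\lambda)+g(K_\lambda^*)^{\top}(\nu-\lambda).
\end{equation}

\begin{lemma}[\textbf{Key estimate}]\label{lem:key}
For all $\lambda,\nu\geq0$,
$$
0\leq\mathcal{L}(K_\lambda^*,\nu)-D(\nu)\leq\beta^2J_0(K_\lambda^*)\|\nu-\lambda\|^2.
$$
\end{lemma}
\begin{IEEEproof}
Let $h=w_\lambda-w_\nu$. By \eqref{equ:pyth}, the middle term equals $q_\nu(h)$. Lemma~\ref{lem:orth} gives $q_\nu(w_\nu,h)=0=q_\lambda(w_\lambda,h)$. Therefore,
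\begin{align*}
q_\nu(h)&=q_\nu(w_\lambda,h)-q_\lambda(w_\lambda,h)=\sum_{i=1}^N(\nu_i-\lambda_i)q_i(w_\lambda,h)\\
&\leq\beta\|\nu-\lambda\|\sqrt{J_0(K_\lambda^*)\,q_\nu(h)},
\end{align*}
by \eqref{equ:cs} and $q_0(h)\leq q_\nu(h)$. If $q_\nu(h)>0$, divide by its square root and square. Otherwise there is nothing to prove.
\end{IEEEproof}

\begin{theorem}[\textbf{Strong duality}]\label{thm:duality}
Suppose that Slater's condition holds. Then \eqref{prob:dual} has a maximizer. For every maximizer $\lambda^*$, the gain $K_{\lambda^*}^*$ solves \eqref{prob:primal} and $J_0(K_{\lambda^*}^*)=D^*$. Moreover, the maximizers are exactly the solutions of
\begin{equation}\label{prob:slack}
\min_{\lambda\geq0}~-g(K_\lambda^*)^{\top}\lambda,\quad\text{s.t.}~~g(K_\lambda^*)\leq0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{equ:affine} and Lemma~\ref{lem:key}, $D$ is continuous. Also, $D(\lambda)\leq J_0(\widetilde K)+\lambda^{\top}g(\widetilde K)\to-\infty$ as $\|\lambda\|\to\infty$ in $\mathbb{R}^N_+$. Hence a maximizer exists.

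Let $\lambda^*$ be any maximizer and $K^*=K_{\lambda^*}^*$. Apply \eqref{equ:affine} and Lemma~\ref{lem:key} to $\lambda^*$ and $\nu=\lambda^*+\tau e_i$. As $D(\nu)\leq D(\lambda^*)$,
$$
\tau g_i(K^*)\leq\beta^2J_0(K^*)\tau^2,\quad\forall\tau\geq-\lambda_i^*.
$$
Letting $\tau\downarrow0$ gives $g_i(K^*)\leq0$. If $\lambda_i^*>0$, letting $\tau\uparrow0$ gives $g_i(K^*)=0$. So $K^*$ is feasible and $g(K^*)^{\top}\lambda^*=0$. For every feasible $K$, it follows that
$$
J_0(K^*)=D(\lambda^*)\leq\mathcal{L}(K,\lambda^*)\leq J_0(K),
$$
which is strong duality.

Finally, the objective of \eqref{prob:slack} is nonnegative on its feasible set, and every maximizer is feasible with value zero. Conversely, a feasible $\lambda$ with value zero has $D(\lambda)=J_0(K_\lambda^*)\geq D^*$.
\end{IEEEproof}

We comment on the last assertion. In its place, \cite[Theorem 1]{zy} asserts that, for an arbitrary fixed vector $z>0$, a solution of
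\begin{equation}\label{prob:z}
\min_{\lambda\geq0}~z^{\top}\lambda,\quad\text{s.t.}~~g(K_\lambda^*)\leq0
\end{equation}
is an optimal multiplier. This is true for $N=1$. Indeed, $\lambda^*$ is feasible for \eqref{prob:z}, so a solution $\lambda$ satisfies $\lambda\leq\lambda^*$, and \eqref{equ:affine} gives $D^*\leq\mathcal{L}(K_\lambda^*,\lambda^*)\leq D(\lambda)$. For $N=2$, Section~\ref{sec:example} shows that it can fail for all $z>0$ at once. Problem \eqref{prob:slack} repairs it by replacing $z$ with the slack vector $-g(K_\lambda^*)$.

\section{Convergence of the PG primal-dual method}
This section first reads off the smoothness of $D$ from Lemma~\ref{lem:key}, and then bounds the regret. We assume Slater's condition and let $\Omega\subset\mathbb{R}^N_+$ be a compact convex\footnote{Convexity is implicit in \cite{zy}, whose proof uses the variational inequality for $\Pi_\Omega$.} set containing an optimal multiplier $\lambda^*$. Let $\omega=\max_{\lambda\in\Omega}\|\lambda\|$.

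\subsection{Smoothness of the dual function}
\begin{lemma}[\textbf{Lipschitz smoothness}]\label{lem:smooth}
On $\mathbb{R}^N_+$, the function $D$ has the gradient $\nabla D(\lambda)=g(K_\lambda^*)$. With $M=D^*+\omega\|c\|$,
$$
\|\nabla D(\lambda)-\nabla D(\nu)\|\leq2\beta^2M\|\lambda-\nu\|,\quad\forall\lambda,\nu\in\Omega.
$$
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{equ:affine} and Lemma~\ref{lem:key}. On $\Omega$ we have $J_0(K_\lambda^*)\leq D(\lambda)+\lambda^{\top}c\leq M$. Hence $h=w_\lambda-w_\nu$ satisfies $q_0(h)\leq q_\nu(h)\leq\beta^2M\|\lambda-\nu\|^2$. By \eqref{equ:cs},
\begin{align*}
|J_i(K_\lambda^*)-J_i(K_\nu^*)|&=|q_i(w_\lambda,h)+q_i(w_\nu,h)|\\
&\leq2\beta_i\beta M\|\lambda-\nu\|.
\end{align*}
Summing the squares over $i$ proves the second claim.
\end{IEEEproof}

From now on, $\mu>0$ is \emph{any} Lipschitz constant of $\nabla D$ on $\Omega$. One may take $2\beta^2M$. One may also take the local constant of \cite[Lemma 4]{zy}, since subdividing segments makes it global on $\Omega$.

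The next lemma controls the effect of the primal error. It is a consequence of Taylor's theorem; see Appendix~\ref{app:2}.

\begin{lemma}\label{lem:error}
There are $\gamma,a,\bar d>0$ such that, whenever $\lambda\in\Omega$ and $\|K-K_\lambda^*\|\leq\epsilon\leq\gamma$, we have $K\in\mathcal{S}$, $\|g(K)\|\leq\bar d$, and
$$
\|g(K)-\nabla D(\lambda)\|\leq a\epsilon,\quad\mathcal{L}(K,\lambda)-D(\lambda)\leq a\epsilon^2.
$$
\end{lemma}

\subsection{Convergence of the dual iteration}
The performance measure of \cite{zy} is
$$
\text{Regret}_k=\frac1k\sum_{j=1}^{k}\big(D^*-D(\lambda^j)\big).
$$

\begin{theorem}[\textbf{Global convergence}]\label{thm:conv}
Let $\epsilon\leq\gamma$, $0<\eta<2/\mu$ and $\theta=2/(2-\mu\eta)$. For all $k\geq1$, the iterates \eqref{equ:method} satisfy
$$
\text{Regret}_k\leq\frac{V_0}{k}+C\epsilon^2,
$$
where $C=\theta a+\eta\theta^2a^2/2$ and
$$
V_0=\frac{\|\lambda^0-\lambda^*\|^2}{2\eta}+(\theta-1)\big(D^*-D(\lambda^0)\big).
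$$
\end{theorem}

This implies \cite[Theorem 2]{zy} in its original form, in which our $\gamma$ and $a$ are called $\gamma_2$ and $c$.

\begin{corollary}\label{cor}
There is $\gamma_1>0$ such that, for $\epsilon\leq\gamma$, $0<\eta\leq\min\{\gamma_1/\bar d,\,2/\mu\}$ and $k\geq1$,
\begin{equation}\label{equ:old}
\text{Regret}_k\leq\sqrt{p_2D^*/k}+\sqrt{p_1p_2},
\end{equation}
with $p_1=\eta a\epsilon(1-\mu\eta/2)(\eta a\epsilon+2\bar d)+a\epsilon\omega$ and $p_2=(1-\mu\eta/2)\omega^2/\eta^2$.
\end{corollary}

Both proofs are in Appendix~\ref{app:2}. In the statements of \cite{zy}, $\gamma_1$ is some radius within which the Lipschitz bound holds, and by Lemma~\ref{lem:smooth} every positive number is such a radius. The bound \eqref{equ:old} does need $\gamma_1$ to be small enough: if $\eta=2/\mu$ were admitted, then $p_2=0$, and \eqref{equ:old} would claim exact optimality after one step. Theorem~\ref{thm:conv} covers every $\eta<2/\mu$, and has a better order in both $k$ and $\epsilon$.

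\section{A counterexample}\label{sec:example}
This section shows that \eqref{prob:z} cannot replace \eqref{prob:slack} in Theorem~\ref{thm:duality}. It is not used in the other proofs.

\subsection{Example model}
Let $A=B=Q_0=R_0=I_2$, $c_1=c_2=30.1$, and
\begin{align*}
Q_1&=\text{diag}(2,0),&R_1&=\text{diag}(269,109),\\
Q_2&=\text{diag}(0,2),&R_2&=\text{diag}(109,269).
\end{align*}
All matrices are diagonal, so the least-norm problem that defines $K_\lambda^*$ in Appendix~\ref{app:1} splits into two scalar problems. For $x_{t+1}=x_t+u_t$ with scalar weights $(Q,R)$, the stabilizing gains are $1/v$ with $v>1/2$, and the cost is $(Qv^2+R)/(2v-1)$. For $Q,R>0$, it is least when $v(v-1)=R/Q$.

\subsection{Failure of the linear objective}
\begin{proposition}
This model satisfies Slater's condition, and for every $z>0$, no optimal multiplier solves \eqref{prob:z}.
\end{proposition}
\begin{IEEEproof}
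At $\lambda=e_1$, the two ratios $R/Q$ in the Lagrangian are $90$ and $110$. Thus $K_{e_1}^*=\text{diag}(1/10,1/11)$, with costs
$$
J_1=\frac{469}{19}+\frac{109}{21}<29.88,\quad J_2=\frac{109}{19}+\frac{511}{21}<30.08.
$$
So Slater's condition holds, and $e_1$ is feasible for \eqref{prob:z}. By symmetry, so is $e_2$. The value of \eqref{prob:z} is therefore at most $\min\{z_1,z_2\}$.

At $\bar\lambda=(e_1+e_2)/2$, both ratios are $95$, so $2v-1=\sqrt{381}$ and
$$
J_1=J_2=\frac{2v^2+378}{2v-1}=1+\frac{569}{\sqrt{381}}>30.15.
$$
Hence $g(K_{\bar\lambda}^*)=\kappa(e_1+e_2)$ with $\kappa>0$, and $\bar\lambda$ is not optimal by Theorem~\ref{thm:duality}. For any optimal $\lambda^*$, \eqref{equ:affine} gives
$$
D(\bar\lambda)<D(\lambda^*)\leq D(\bar\lambda)+\kappa(\lambda_1^*+\lambda_2^*-1).
$$
Thus $\lambda_1^*+\lambda_2^*>1$, and so $z^{\top}\lambda^*>\min\{z_1,z_2\}$.
\end{IEEEproof}

The argument in \cite{zy} breaks down because lowering the multiplier of a slack constraint may violate a different constraint.

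\section{Conclusion}
Strong duality and dual smoothness for the cost-constrained LQR both follow from comparing two orthogonal projections. The comparison removes the Riccati analysis, sharpens the regret bound, and gives a correct description of the optimal multipliers. It uses only that the costs are quadratic forms on an affine space of responses, each dominated by the objective. It may therefore be useful for other constrained linear quadratic problems.

\appendices
\section{Proof of Lemma \ref{lem:orth}}\label{app:1}
The matrices $Q_\lambda=Q_0+\sum_{i\geq1}\lambda_iQ_i$ and $R_\lambda=R_0+\sum_{i\geq1}\lambda_iR_i$ are positive definite. Hence the square-summable sequences $(x_t,u_t)_{t\geq0}$ form a Hilbert space with squared norm $\sum_t(x_t^{\top}Q_\lambda x_t+u_t^{\top}R_\lambda u_t)$. Call such a sequence a \emph{trajectory from $\xi$} if it obeys \eqref{equ:sys} with $x_0=\xi$. These trajectories form a closed affine subspace, which is nonempty because $\mathcal{S}\neq\emptyset$. By the projection theorem, exactly one of them has least norm, and it is the only one orthogonal to all trajectories from $0$.

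This orthogonality is preserved by linear combinations. So the least-norm trajectory is linear in $\xi$, and its first input is $-K_\lambda^*\xi$ for some matrix $K_\lambda^*$. Its tail from time $t$ is the least-norm trajectory from $x_t$, since otherwise replacing the tail would lower the norm. Thus $u_t=-K_\lambda^*x_t$ for all $t$. As $x_t\to0$ for every $\xi$, we have $K_\lambda^*\in\mathcal{S}$.

Finally, the $j$-th column of $w_\lambda$ is the least-norm trajectory from $e_j$, and the $j$-th column of $w(K)-w_\lambda$ is a trajectory from $0$. They are orthogonal, and summing over $j$ proves the lemma.

\section{Proofs for Section IV}\label{app:2}
\subsection{Proof of Lemma \ref{lem:error}}
By \eqref{equ:pyth} and Lemma~\ref{lem:key},
$$
\underline{\sigma}(R_0)\|K_\lambda^*-K_\nu^*\|^2\leq\beta^2J_0(K_\lambda^*)\|\nu-\lambda\|^2,
$$
so $K_\lambda^*$ is continuous in $\lambda$. Hence $\{K_\lambda^*\mid\lambda\in\Omega\}$ is a compact subset of the open set $\mathcal{S}$. Take any $\gamma>0$ for which its closed $\gamma$-neighborhood $\mathcal{N}$ lies in $\mathcal{S}$.

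Each $J_i$ is smooth on $\mathcal{S}$, because $J_i(K)=\text{Tr}((Q_i+K^{\top}R_iK)\Sigma)$, where $\Sigma$ solves the nonsingular linear system $\Sigma=I_n+(A-BK)\Sigma(A-BK)^{\top}$. Thus $g$, its derivative and $\nabla_K^2\mathcal{L}$ are bounded on the compact set $\mathcal{N}\times\Omega$. The segment from $K_\lambda^*$ to $K$ lies in $\mathcal{N}$, and $\nabla_K\mathcal{L}(K_\lambda^*,\lambda)=0$. Taylor's theorem on this segment gives both error bounds.

\subsection{Proof of Theorem \ref{thm:conv}}
Fix $j\geq0$ and $y\in\Omega$, and let $s=\lambda^{j+1}-\lambda^j$. Lemmas~\ref{lem:smooth} and~\ref{lem:error} give
\begin{align*}
D(y)&\leq\mathcal{L}(K^j,y)\leq D(\lambda^j)+(y-\lambda^j)^{\top}d^j+a\epsilon^2,\\
D(\lambda^{j+1})&\geq D(\lambda^j)+s^{\top}d^j-a\epsilon\|s\|-\frac{\mu}{2}\|s\|^2.
\end{align*}
The projection in \eqref{equ:outer} gives
\begin{align*}
2\eta(y-\lambda^{j+1})^{\top}d^j&\leq2(y-\lambda^{j+1})^{\top}s\\
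&=\|y-\lambda^j\|^2-\|y-\lambda^{j+1}\|^2-\|s\|^2.
\end{align*}
Together, these yield
\begin{equation}\label{equ:step}
\begin{aligned}
D(y)-D(\lambda^{j+1})\leq{}&\frac{\|y-\lambda^j\|^2-\|y-\lambda^{j+1}\|^2}{2\eta}\\
&-\frac{1-\mu\eta}{2\eta}\|s\|^2+a\epsilon\|s\|+a\epsilon^2.
\end{aligned}
\end{equation}
Let $\Delta_j=D^*-D(\lambda^j)$ and
$$
V_j=\frac{\|\lambda^j-\lambda^*\|^2}{2\eta}+(\theta-1)\Delta_j\geq0.
$$
Add \eqref{equ:step} at $y=\lambda^*$ to $\theta-1>0$ times \eqref{equ:step} at $y=\lambda^j$. Since $(1-\mu\eta)+(\theta-1)(2-\mu\eta)=1$, we obtain
\begin{align*}
\Delta_{j+1}&\leq V_j-V_{j+1}-\frac{\|s\|^2}{2\eta}+\theta a\epsilon\|s\|+\theta a\epsilon^2\\
&\leq V_j-V_{j+1}+C\epsilon^2,
\end{align*}
where the last step maximizes over $\|s\|$. Averaging over $j=0,\dots,k-1$ proves the theorem.

\subsection{Proof of Corollary \ref{cor}}
If $\omega=0$, the regret is zero, so let $\omega>0$. The regret never exceeds $\bar\Delta=\max_{\lambda\in\Omega}(D^*-D(\lambda))$. For $\eta\leq1/\mu$, Theorem~\ref{thm:conv} therefore gives
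\begin{align*}
\text{Regret}_k&\leq\min\{\bar\Delta,V_0/k\}+C\epsilon^2\\
&\leq\sqrt{\bar\Delta V_0/k}+\sqrt{C^2\gamma^3\epsilon}.
\end{align*}
Since $p_1\geq a\epsilon\omega$, it suffices that
\begin{equation}\label{equ:suff}
\bar\Delta V_0\leq D^*p_2\quad\text{and}\quad C^2\gamma^3\leq a\omega p_2.
\end{equation}
For $\eta\leq1/\mu$ we have $\theta\leq2$, so $V_0\leq2\omega^2/\eta+\bar\Delta$ and $C\leq2a+2a^2/\mu$. On the other hand, $p_2\geq\omega^2/(2\eta^2)$ and $D^*\geq D(0)>0$. Hence there is $\eta_0\in(0,1/\mu]$, independent of $k$, $\epsilon$ and $\lambda^0$, such that \eqref{equ:suff} holds for all $\eta\leq\eta_0$. Take $\gamma_1=\bar d\eta_0$.

\end{document}
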